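# Network-decentralised stabilisation by static feedback: one scalar message per input suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers continuous-time linear networks of dynamically decoupled subsystems, in which each scalar input is set by a decision agent that measures only the subsystems it acts on. A stabilisable network is known to admit a static linear stabiliser with this structure if its subsystems have no unstable eigenvalue in common. We prove that every stabilisable network, whatever its spectrum, size and topology, admits a static linear stabiliser if each agent also sends its neighbours one linear combination of its own measurements. Nothing is stored or relayed, and controllability allows any decay rate. Under two rank conditions, no message is needed. When the inputs are confined to bounded intervals around zero, messages are never needed: an explicit static nonlinear law globally stabilises every network that can be globally stabilised at all. The first result extends to dynamically coupled plants without unstable fixed modes, provided that the agents jointly measure the state and that each measures the states it drives and can recover its own input. Whether the messages can always be dropped from the linear law remains open.

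## 1 Introduction and Motivation

Many large plants, including water, power and supply networks, consist of units that interact only through controlled exchanges. The device that regulates an exchange can usually measure the units it connects, and little else. A basic question is how much stabilising power is lost by relying on these measurements.

For general decentralised structures, the answer is classical when the controllers are dynamic. Wang & Davison (1973) showed that the only obstruction to linear time-invariant stabilisation is an unstable fixed mode. Corfmat & Morse (1976) reduced the design to a single channel, and Anderson & Clements (1981) gave a rank test for fixed modes. The order of the resulting compensators grows with the plant, as it does in observer-based distributed schemes (Kim, Lee & Shim 2024). Static feedback is harder: it can fail in the absence of fixed modes, and several versions of its design are NP-hard (Blondel & Tsitsiklis 1997).

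Blanchini, Franco & Giordano (2013, 2015) studied static *network-decentralised* feedback, whose gain has the block structure of the transposed input matrix. They proved that stabilisability suffices if the subsystems share no unstable eigenvalue. For shared eigenvalues, they gave sufficient matrix inequalities and solved the case of flow networks with identical nodes, leaving the general question open. Blanchini et al. (2019) obtained an explicit saturated law for networks of integrators. For general discrete-time node dynamics, their scheme computes the input through an exchange of messages that is iterated to convergence on a faster time scale than the plant. To our knowledge, no measurement radius independent of the network was known to guarantee static linear stabilisation.

With bounded inputs, centralised global stabilisation was settled by Teel (1992) for integrator chains and by Sussmann, Sontag & Yang (1994) in general. Zhao & Lin (2016) treated a related consensus problem for identical agents, using multi-hop relaying.

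In this paper we allow shared unstable eigenvalues and require the feedback to be memoryless and time-invariant. The contributions are the following.

- Every stabilisable network has a static linear stabiliser in which each agent sends one scalar, computed from its own measurements, to agents acting on a common subsystem (Theorem 4.1).
- No message is needed if two explicit rank conditions hold (Theorem 4.2). They hold generically on connected graphs without leaves, if each node has cyclic dynamics of order at least its degree (Corollary 6.1).
- Under interval bounds on the inputs, a static nonlinear law without messages achieves global stabilisation whenever any controller does (Theorem 5.1).
- For dynamically coupled plants, under the measurement assumptions of Corollary 6.2, one scalar message per input makes the fixed-mode test sufficient for *static* stabilisation.

The linear results rest on one mechanism. A large gain whose rows sum to zero leaves a single slow input, equal to the sum of the agents' remaining local terms. This sum can be any linear function of the whole state. Network structure then allows us to choose the large gain so that the slow system is stabilisable from that one input.

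High-gain reduction is classical (Young, Kokotović & Utkin 1977), and the summing effect of strong diffusive coupling underlies the blended dynamics of Lee & Shim (2020). Perturbing a rank-deficient gain is the idea behind the generic pole-placement results of Leventides & Karcanias (1995) and Wang (1996). Theorem 4.1 requires no genericity of the plant.

## 2 Main Assumptions and Problem Statement

We consider the system

$$\dot x(t)=Fx(t)+Gu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

The state is partitioned into sub-vectors $x_h\in\mathbb R^{n_h}$, one for each *node* $h\in\mathcal N$. Each scalar input $u_j$ is set by a *decision agent*, also labelled $j$. Assigning several inputs to one agent only adds information, so our results cover that case too.

We denote by $\mathbb C_+$ the closed right half-plane, by $\sigma(F)$ the spectrum of $F$, and by $\mathbf 1$ the all-ones vector. Norms are Euclidean, and transposition involves no conjugation.

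**Assumption 1** *The nodes are dynamically decoupled: $F=\mathrm{diag}\{F_h\}$.*

**Assumption 2** *The pair $(F,G)$ is stabilisable: $[\,sI-F\;\;G\,]$ has full row rank for all $s\in\mathbb C_+$.*

Agent $j$ *acts on* node $h$ if the block $G_{(h,j)}$ is non-zero. It measures the set $I_j$ of all coordinates of the nodes it acts on. Two agents are *neighbours* if they act on a common node.

A static feedback is *network-decentralised* if each $u_j$ depends only on the coordinates in $I_j$. The linear ones form the space

$$\mathcal S=\{K\in\mathbb R^{m\times n}:\ K_{ja}=0\text{ for all }a\notin I_j\}.$$

Given an undirected graph on the agents, with adjacency relation $\sim$ and Laplacian $L$, we also consider the law

$$y_j=(Cx)_j,\qquad u_j=(Kx)_j-\gamma\sum_{i\sim j}(y_j-y_i),\qquad C,K\in\mathcal S, \tag{2}$$

that is, $u=(K-\gamma LC)x$. The *message* $y_j$ depends only on the measurements of its sender, and not on any message received.

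**Example 2.1** Consider a line of nodes $0,\dots,m$, where $u_j$ is the flow from node $j-1$ to node $j$. Let $v_h=u_h-u_{h+1}$, with $u_0=u_{m+1}=0$, and

$$\dot p_h=p_h+v_h\quad(0\le h<m),\qquad \dot q_h=2q_h+v_h\quad(0<h\le m).$$

The system is controllable. However, the unstable quantity $\sum p_h$ responds only to $u_m$, and $\sum q_h$ responds only to $u_1$. Each of these two agents sees just one term of the sum that it must control.

**Problem 1** *Stabilise (1) by a static network-decentralised feedback, or by a law (2) in which messages pass only between neighbours.*

As in the works on network-decentralised stabilisation cited above, the gains are designed off-line from the model.

## 3 Preliminaries

Throughout this section, Assumption 2 holds and $G$ has full column rank. Define

$$\mathcal X_s=\{x\in\mathbb C^n:\ (sI-F)x=Gu\text{ for some }u\in\mathbb C^m\}.$$

The vector $u$ is determined by $x$, so $\dim\mathcal X_s=m$ for all $s\in\mathbb C_+$. For a set $I$ of coordinates, let $\operatorname{rk}_s(I)$ be the rank of the map $x\mapsto x_I$ on $\mathcal X_s$. For a set $J$ of agents, let $I_J=\bigcup_{j\in J}I_j$.

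**Lemma 3.1** *Under Assumption 1,*

$$\operatorname{rk}_s(I_J)\ge |J|\qquad\text{for every set }J\text{ of agents and every }s\in\mathbb C_+. \tag{3}$$

**Proof.** Let $A$ be the set of nodes on which no agent in $J$ acts. If $x\in\mathcal X_s$ vanishes on $I_J$, then it is supported on $A$, and

$$(sI-F_A)x_A=G_{(A,J^c)}u_{J^c}.$$

The matrix $[\,sI-F_A\;\;G_{(A,J^c)}\,]$ is obtained by selecting rows of $[\,sI-F\;\;G\,]$ and deleting zero columns. It therefore has full row rank, and the solutions $(x_A,u_{J^c})$ form a space of dimension $m-|J|$. Thus the kernel of $x\mapsto x_{I_J}$ on $\mathcal X_s$ has dimension at most $m-|J|$. ■

The next two lemmas do not use Assumption 1. The first shows that, in the presence of a suitable large gain, stability depends only on the sum of the rows of the remaining gain.

**Lemma 3.2** *Let $H\in\mathbb R^{m\times n}$ satisfy:*

*(a) $\mathbf 1^\top H=0$;*

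*(b) $HG$ has $m-1$ eigenvalues with positive real part, counted with multiplicity;*

*(c) if $s\in\mathbb C_+$ and $\nu^\top H$ vanishes on $\mathcal X_s$, then $\nu\in\mathbb C\mathbf 1$.*

*Then there exists $k\in\mathbb R^n$ such that, for every $K$ with $\mathbf 1^\top K=k^\top$, the matrix $F+G(K-\gamma H)$ is Hurwitz for all sufficiently large $\gamma$.*

**Proof.** Let $M=GH$. By (a), its rank is at most $m-1$. By (b), it has $m-1$ non-zero eigenvalues. Hence its rank is $m-1$, its zero eigenvalue is semisimple, and

$$\mathbb R^n=\operatorname{im}M\oplus\ker M,\qquad \operatorname{im}M=G\,\mathbf 1^\perp,\qquad \ker M=\ker H.$$

Let $P$ be the projector onto $\ker M$ along $\operatorname{im}M$. Since $PG$ vanishes on $\mathbf 1^\perp$, we have $PG=b\mathbf 1^\top$ for some $b\in\ker M$. Let $F_0$ be the restriction of $PF$ to $\ker M$.

We claim that the single-input pair $(F_0,b)$ is stabilisable. Let $s\in\mathbb C_+$, and let $\eta^\top$ be a complex linear functional on $\ker M$ with $\eta^\top F_0=s\eta^\top$ and $\eta^\top b=0$. Extend it by zero on $\operatorname{im}M$. Then $\eta^\top G=0$ and $\eta^\top(sI-F)$ vanishes on $\ker H$, so

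$$\eta^\top(sI-F)=\nu^\top H$$

for some $\nu\in\mathbb C^m$. The left-hand side vanishes on $\mathcal X_s$, because $\eta^\top G=0$. By (c) and (a), $\nu^\top H=0$. Thus $\eta^\top[\,sI-F\;\;G\,]=0$, and Assumption 2 gives $\eta=0$. This proves the claim.

Choose $k$ such that $F_0+bk^\top$ is Hurwitz on $\ker M$. In a basis adapted to the direct sum, the closed-loop matrix is

$$\begin{bmatrix}A_{11}-\gamma M_1&A_{12}\\ A_{21}&A_{22}\end{bmatrix},$$

where the $A_{il}$ do not depend on $\gamma$ and $-M_1$ is Hurwitz. Moreover,

$$A_{22}=P(F+GK)|_{\ker M}=(F_0+bk^\top)|_{\ker M}$$

is Hurwitz. Take $Q_1,Q_2\succ0$ with $M_1^\top Q_1+Q_1M_1=I$ and $A_{22}^\top Q_2+Q_2A_{22}=-I$. The derivative of the quadratic form $\mathrm{diag}\{Q_1,Q_2\}$ has diagonal blocks $-\gamma I+O(1)$ and $-I$, and constant off-diagonal blocks. It is negative definite for large $\gamma$. ■

Condition (c) must hold at infinitely many frequencies. We obtain it by counting dimensions.

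Let $\mathcal H$ be a linear space of real matrices satisfying (a), and let $\mathcal H_c$ be its complexification. Denote by $r(\nu,s)$ the rank of the linear map

$$\mathcal H_c\ni H\longmapsto(\nu^\top H)|_{\mathcal X_s}.$$

**Lemma 3.3** *Suppose that there is a finite family of subspaces of $\mathbb C^m$, all containing $\mathbf 1$, such that each $\nu\notin\mathbb C\mathbf 1$ lies in a member $V$ for which*

$$r(\nu,s)\ge\begin{cases}\dim V,& s\in\mathbb C_+\setminus\sigma(F),\\ \dim V-1,& s\in\mathbb C_+\cap\sigma(F).\end{cases} \tag{4}$$

*Then (c) holds for all $H\in\mathcal H$ outside a proper algebraic subset.*

**Proof.** Let $N=\dim\mathcal H$. Fix a member $V$ of dimension $d\ge2$. By (a), both $r(\nu,s)$ and the equation $(\nu^\top H)|_{\mathcal X_s}=0$ depend on $\nu$ only through its class $[\nu]$ in the projective space of $V/\mathbb C\mathbf 1$. This projective space has dimension $d-2$.

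Consider the triples $(s,[\nu],H)$ with $s\in\mathbb C\setminus\sigma(F)$, $H\in\mathcal H_c$ and

$$r(\nu,s)\ge d,\qquad \nu^\top H(sI-F)^{-1}G=0.$$

They form a constructible set. For fixed $(s,[\nu])$, the admissible $H$ lie in a subspace of dimension at most $N-d$. The set therefore has complex dimension at most

$$1+(d-2)+(N-d)=N-1.$$

For each fixed $s\in\mathbb C_+\cap\sigma(F)$, consider instead the pairs $([\nu],H)$ with $r(\nu,s)\ge d-1$ and $(\nu^\top H)|_{\mathcal X_s}=0$. They form a constructible set of dimension at most $(d-2)+(N-d+1)=N-1$.

By (4), every $H$ violating (c) lies in the projection of one of these finitely many sets. Projection does not increase dimension, so all such $H$ are zeros of a single non-zero polynomial on $\mathcal H_c$. This polynomial cannot vanish on the whole real space $\mathcal H$. ■

## 4 Main Results

### 4.1 Stabilisation with one scalar message per input

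**Theorem 4.1** *Under Assumptions 1 and 2, there exist a forest whose edges join neighbouring agents, with Laplacian $L$, and matrices $C,K\in\mathcal S$ such that*

$$F+G(K-\gamma LC)$$

*is Hurwitz for all sufficiently large $\gamma$. If $(F,G)$ is controllable, then for every $\alpha>0$ the design can place all the eigenvalues in $\operatorname{Re}s<-\alpha$.*

Assumption 2 is necessary even for centralised stabilisation. We first prove a statement that applies to any state matrix.

**Proposition 4.1** *Let $(F,G)$ be any stabilisable pair with $G$ of full column rank. Let $I_1,\dots,I_m$ be sets of coordinates that cover $\{1,\dots,n\}$ and satisfy (3), and suppose that the corresponding space $\mathcal S$ contains $G^\top$. Then, for every connected graph on the agents, there exist $C,K\in\mathcal S$ such that (2) is stabilising for all sufficiently large $\gamma$.*

**Proof.** Take $\mathcal H=\{LC:C\in\mathcal S\}$. All its elements satisfy (a).

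Given $\nu\notin\mathbb C\mathbf 1$, let $J$ be the support of $L\nu$, and put

$$V=\{\nu'\in\mathbb C^m:\ L\nu'\text{ is supported in }J\}.$$

The Laplacian has kernel $\mathbb C\mathbf 1$, and its range consists of the vectors with zero sum. Hence $J$ is non-empty and $\dim V=|J|$.

As $C$ ranges over the complexification of $\mathcal S$, the row $(L\nu)^\top C$ ranges over all rows supported in $I_J$. By (3),

$$r(\nu,s)=\operatorname{rk}_s(I_J)\ge|J|=\dim V\qquad(s\in\mathbb C_+).$$

Lemma 3.3 shows that (c) holds on a dense subset of $\mathcal H$.

For $C=G^\top$, we have $HG=LW$ with $W=G^\top G\succ0$. This matrix is similar to $W^{1/2}LW^{1/2}$, so it has $m-1$ positive eigenvalues. Thus (b) holds on a non-empty open subset of $\mathcal H$, and some $H=LC$ satisfies (a), (b) and (c).

Take $k$ from Lemma 3.2. Assign each coordinate $a$ to one agent $j$ with $a\in I_j$, set $K_{ja}=k_a$, and set the remaining entries to zero. Then $K\in\mathcal S$ and $\mathbf 1^\top K=k^\top$, so Lemma 3.2 applies. ■

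**Proof of Theorem 4.1.** Keep a set of columns of $G$ forming a basis of its range, and set the other inputs to zero. Stabilisability is preserved. Nodes on which no retained agent acts must then be asymptotically stable.

Partition the retained agents into the connected components of the neighbour relation among them. Each component, together with the nodes it acts on, is a separate stabilisable system with independent input columns. Its sets $I_j$ cover its state, its transposed input matrix is network-decentralised, and (3) holds by Lemma 3.1. Apply Proposition 4.1 to a spanning tree of each component.

For the last claim, apply the result to $(F+\alpha I,G)$. ■

**Remark 4.1** The proof is constructive. In each component, draw $C$ from a continuous distribution on a small neighbourhood of $G^\top$ in $\mathcal S$; conditions (a)–(c) then hold with probability one. Solve one single-input stabilisation problem for $(F_0,b)$, distribute the entries of $k$ among the agents, and increase $\gamma$. The gains may be large, and no bound on the transient is claimed.

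### 4.2 Stabilisation without messages

The large gain can sometimes be built from measurements that the agents already share. Two notions describe when our construction allows this.

A node $h$ is *transparent* if its non-zero input vectors $G_{(h,j)}$ are linearly independent.

Agent $j$ is *pinned at* $s\in\mathbb C_+$ if it acts on some node $h$ with the following property: after deleting the rows of node $h$ and the column of input $j$, the matrix $[\,sI-F\;\;G\,]$ does not have full row rank. For example, the arc leading to a leaf of a graph is pinned at the unstable eigenvalues of that leaf. No agent is pinned outside $\sigma(F)$. No agent is pinned at all if stabilisability survives the loss of any single input.

**Theorem 4.2** *Under Assumptions 1 and 2, suppose that:*

*(i) the graph that joins two agents whenever they act on a common transparent node is connected;*

*(ii) at most one agent is pinned at each $s\in\mathbb C_+$.*

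*Then $F+GK$ is Hurwitz for some $K\in\mathcal S$.*

**Proof.** Discard the nodes on which no agent acts, which are asymptotically stable. If $m=1$, the agent measures the whole remaining state, and the claim is immediate. Let $m\ge2$. By (i), every agent acts on a transparent node, so $G$ has full column rank. Take

$$\mathcal H=\{H\in\mathcal S:\ \mathbf 1^\top H=0\}.$$

*Condition (c).* Given $\nu\notin\mathbb C\mathbf 1$, partition the agents into the level sets $J_1,\dots,J_d$ of $\nu$, where $d\ge2$. Let $V$ be the $d$-dimensional space of vectors that are constant on each class.

Call a node *crossing* if agents from two different classes act on it, and let $I$ collect the coordinates of the crossing nodes. For $a\in I$, column $a$ of $H$ can be any multiple of $e_i-e_j$, for two agents with $\nu_i\ne\nu_j$. Therefore $r(\nu,s)\ge\operatorname{rk}_s(I)$.

By (i), each class $J_l$ contains an agent $j_l$ that acts on a transparent crossing node $h_l$. Let $A_l$ be the set of nodes on which only agents in $J_l$ act.

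Fix $s\in\mathbb C_+$, and suppose that $(sI-F)x=Gu$ and $x_I=0$. The rows of $h_l$ give $G_{(h_l,:)}u=0$, and transparency yields $u_{j_l}=0$. Hence $x$ is supported on $\bigcup_l A_l$, and

$$(sI-F_{A_l})x_{A_l}=G_{(A_l,\,J_l\setminus\{j_l\})}\,u_{J_l\setminus\{j_l\}},\qquad l=1,\dots,d. \tag{5}$$

If $j_l$ is not pinned at $s$, the $l$th system in (5) has full row rank, because $h_l\notin A_l$. Its solution space then has dimension $|J_l|-1$. In every case, restoring the column of $j_l$ gives full row rank, so the dimension is at most $|J_l|$.

By (ii), the kernel of $x\mapsto x_I$ on $\mathcal X_s$ thus has dimension at most $m-d$ for $s\notin\sigma(F)$, and at most $m-d+1$ otherwise. This proves (4), so (c) holds on a dense subset of $\mathcal H$.

*Condition (b).* For each transparent node $h$, let $L_h\in\mathbb R^{m\times m}$ be the Laplacian of the complete graph on the agents acting on $h$. Set

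$$H_{(:,h)}=L_h\,G_{(h,:)}^{+},$$

where $+$ denotes the pseudoinverse, and set the other block-columns to zero. Then $H\in\mathcal H$. By transparency, $G_{(h,:)}^{+}G_{(h,:)}$ is the coordinate projector onto the agents acting on $h$. Hence $HG=\sum_hL_h$, which by (i) is the Laplacian of a connected weighted graph. Thus (b) holds on a non-empty open subset of $\mathcal H$.

Choose $H\in\mathcal H$ satisfying (b) and (c). Distribute the vector $k$ of Lemma 3.2 into a matrix $K'\in\mathcal S$, as in Proposition 4.1. For large $\gamma$, the gain $K'-\gamma H$ belongs to $\mathcal S$ and is stabilising. ■

## 5 Network-Decentralised Control with Bounded Inputs

We now require

$$u\in\mathcal U=\{u:\ u_j^-\le u_j\le u_j^+\},\qquad -\infty<u_j^-<0<u_j^+<\infty,$$

and denote by $\mathrm{sat}_{\mathcal U}$ the component-wise saturation.

Suppose that $F$ has no eigenvalue with positive real part. Put each $F_h$ in real Jordan form; this does not alter the information structure. Set the asymptotically stable blocks aside, and let $x^k$ collect the $k$th members of all the remaining Jordan chains. Then

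$$\dot x^1=\Omega_1x^1+B_1u,\qquad \dot x^{k+1}=\Omega_{k+1}x^{k+1}+E_kx^k+B_{k+1}u,\quad 1\le k<\ell, \tag{6}$$

where $\ell$ is the length of the longest chain. The matrices $\Omega_k$ are skew-symmetric, and $E_k$ selects the chains longer than $k$. Both act separately on each node, and

$$E_kE_k^\top=I,\qquad \Omega_kE_k^\top=E_k^\top\Omega_{k+1}.$$

Define the node-wise radial saturation $\rho(v)_h=v_h/\max\{1,\|v_h\|\}$. The proposed law is

$$z^\ell=x^\ell,\qquad z^k=x^k+\varepsilon_kE_k^\top\rho(z^{k+1}),\quad k=\ell-1,\dots,1, \tag{7a}$$

$$u=\mathrm{sat}_{\mathcal U}\big[-B_1^\top z^1\big], \tag{7b}$$

with $u=0$ if $F$ is Hurwitz. Since $z^1_h$ depends only on $x_h$, the law is static and network-decentralised.

**Theorem 5.1** *Under Assumption 1, the following statements are equivalent.*

*(i) Every initial state of (1) can be driven asymptotically to zero by some input with values in $\mathcal U$.*

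*(ii) $(F,G)$ is stabilisable and $F$ has no eigenvalue with positive real part.*

*(iii) Some globally Lipschitz, static, network-decentralised feedback with values in $\mathcal U$ makes the origin globally asymptotically and locally exponentially stable.*

*Under (ii), the law (7) has these properties if $\varepsilon_1,\varepsilon_2,\dots$ are successively chosen positive and small enough.*

The equivalence of (i) and (ii) is classical. The proof of (iii) follows the small-input induction of Sussmann, Sontag & Yang (1994). Their coordinate changes involve the whole input matrix and would mix the nodes. We avoid them by inserting each new layer through $\rho$, which commutes with the free rotations.

Write $|v|_a=\limsup_{t\to\infty}\|v(t)\|$. A globally Lipschitz vector field $f$ has *property (P)* if there exist $\delta,c>0$ such that, for every locally bounded measurable $d$, all solutions of $\dot X=f(X)+d$ satisfy

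$$|d|_a\le\delta\quad\Longrightarrow\quad|X|_a\le c\,|d|_a.$$

The first layer is handled by the Lyapunov function of Liu, Chitour & Sontag (1996).

**Lemma 5.1** *If $\Omega$ is skew-symmetric and $(\Omega,B)$ is controllable, then $A=\Omega-BB^\top$ is Hurwitz and $f(z)=\Omega z+B\,\mathrm{sat}_{\mathcal U}[-B^\top z]$ has property (P).*

**Proof.** The first claim follows from LaSalle's principle applied to $\|z\|^2$. Let $A^\top Q+QA=-I$, and write $v=-B^\top z$ and $u=\mathrm{sat}_{\mathcal U}[v]$. If $\mu>0$ is the smallest magnitude of the input bounds, a component-wise check gives $\|u-v\|\le v^\top u/\mu$. Moreover,

$$\dot z=Az+B(u-v)+d,\qquad z^\top\dot z=-v^\top u+z^\top d.$$

Take $V=z^\top Qz+\beta\|z\|^3$ with $3\beta=2\|QB\|/\mu$. The terms in $v^\top u$ cancel, leaving

$$\dot V\le-\|z\|^2+2\|Q\|\|z\|\|d\|+3\beta\|z\|^2\|d\|.$$

Let $\delta=1/(12\beta)$ and $|d|_a<D\le2\delta$. For large $t$, we have $\dot V\le-\|z\|^2/4$ whenever $\|z\|\ge8\|Q\|D$. Hence $V$ is ultimately bounded by its maximum on the ball of radius $8\|Q\|D$, which is at most a constant times $D^2$. Letting $D\downarrow|d|_a$ proves (P). ■

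**Proof of Theorem 5.1.** Clearly (iii) implies (i).

For a left eigenvector $\eta$ of $F$ with eigenvalue $\lambda$, the scalar $\zeta=\eta^\top x$ obeys $\dot\zeta=\lambda\zeta+\eta^\top Gu$. If $\operatorname{Re}\lambda>0$, it diverges from large initial values. If $\operatorname{Re}\lambda=0$ and $\eta^\top G=0$, its modulus is constant. Thus (i) implies (ii).

Assume (ii). Write the first $k$ layers of (6) as $\dot X=\hat FX+\hat Gu$. Let $\kappa_k(X)$ be the law (7) with $k$ in place of $\ell$. It is globally Lipschitz, and linear near zero. We prove by induction that

$$f_k(X)=\hat FX+\hat G\kappa_k(X)$$

has property (P) and a Hurwitz linearisation. Stabilisability implies that $(\Omega_1,B_1)$ is controllable, so Lemma 5.1 gives the case $k=1$.

For the inductive step, write $y=x^{k+1}$, $\Omega=\Omega_{k+1}$ and $\varepsilon=\varepsilon_k$. Let $Ty=(0,\dots,0,E_k^\top y)$, so that $T^\top T=I$ and $\hat FT=T\Omega$. The new input is $\kappa_k(Z)$, where $Z=X+\varepsilon T\rho(y)$. With a disturbance $d=(d',d'')$, the closed loop satisfies

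$$\dot Z=f_k(Z)+d'+\varepsilon T\Big(\tfrac{d}{dt}\rho(y)-\Omega\rho(y)\Big), \tag{8a}$$

$$\dot y=\Omega y-\varepsilon\rho(y)+g(Z)+d'', \tag{8b}$$

where $g(Z)=T^\top Z+B_{k+1}\kappa_k(Z)$. Below, $c$ denotes constants independent of $\varepsilon$, of $d$ and of the initial state, and $\varepsilon$ is taken sufficiently small. In particular, $\|g(Z)\|\le c\|Z\|$.

The map $\rho$ is bounded and 1-Lipschitz, and it commutes with $e^{\Omega t}$. Differentiating $\rho(e^{-\Omega t}y)=e^{-\Omega t}\rho(y)$ therefore gives, almost everywhere,

$$\Big\|\tfrac{d}{dt}\rho(y)-\Omega\rho(y)\Big\|\le\|\dot y-\Omega y\|. \tag{9}$$

Suppose that $D=|d|_a\le\varepsilon^2$. Since $\|Z-X\|\le c\varepsilon$ and $\kappa_k$ is Lipschitz, we have $|\dot X-f_k(X)|_a\le c\varepsilon$. Property (P) for $f_k$ gives $|X|_a\le c\varepsilon$, and hence $|Z|_a\le c\varepsilon$.

Let $p=|\rho(y)|_a\le c$. By (8b) and (9), the disturbance in (8a) has asymptotic size at most

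$$D+\varepsilon\big(\varepsilon p+c|Z|_a+D\big)\le c\varepsilon^2.$$

Applying (P) again, and absorbing the term $c\varepsilon|Z|_a$, we obtain

$$|Z|_a\le c(D+\varepsilon^2p). \tag{10}$$

It follows that $q=|g(Z)+d''|_a\le c(D+\varepsilon^2p)<\varepsilon$. Since $y^\top\rho(y)\ge\min\{\|y\|^2,\|y\|\}$, equation (8b) gives, for $y\neq0$,

$$\tfrac{d}{dt}\|y\|\le-\varepsilon\min\{\|y\|,1\}+\|g(Z)+d''\|.$$

Consequently,

$$p\le|y|_a\le q/\varepsilon\le c(D/\varepsilon+\varepsilon p).$$

Absorbing the last term yields $|y|_a\le cD/\varepsilon$. By (10), $|X|_a\le cD$. Thus $f_{k+1}$ has property (P), with $\delta=\varepsilon^2$.

Near the origin and for $d=0$, system (8) is linear:

$$\dot Z=A_kZ+\varepsilon T\big(g(Z)-\varepsilon y\big),\qquad \dot y=(\Omega-\varepsilon I)y+g(Z),$$

with $A_k$ Hurwitz. If $A_k^\top Q+QA_k=-I$, the derivative of $Z^\top QZ+\varepsilon^2\|y\|^2$ is at most

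$$-(1-c\varepsilon)\|Z\|^2+c\varepsilon^2\|Z\|\|y\|-2\varepsilon^3\|y\|^2.$$

This is negative definite for small $\varepsilon$, which completes the induction.

For $k=\ell$ and $d=0$, property (P) gives global attractivity, and the linearisation gives local exponential stability. The blocks set aside are Hurwitz and are driven only by $u$, so both properties extend to the whole state. ■

**Remark 5.1** For $F=0$, (7) is the law of Blanchini et al. (2019) with cost $\frac12\|u\|^2$ and zero demand. In general, the decision agents keep the same rule and only the node outputs change. These outputs cannot always be linear, since no saturated linear law globally stabilises a triple integrator (Fuller 1969).

**Remark 5.2** The linearisation of (7) belongs to $\mathcal S$. Hence, if $F$ has no eigenvalue with positive real part, stabilisability implies static linear stabilisability without messages, whatever Jordan blocks the nodes share.

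## 6 Applications

### 6.1 Graphs without leaves

Let the nodes be the vertices of a connected graph, with one scalar input on each arc, acting on its two endpoints. A matrix is *cyclic* if each of its eigenvalues has geometric multiplicity one.

**Corollary 6.1** *Under Assumption 1, suppose that every $F_h$ is cyclic and that $2\le\deg h\le n_h$ for all $h$. Then, for all choices of the input vectors outside a proper algebraic subset, any decay rate can be achieved by a gain $K\in\mathcal S$.*

In particular, the nodes may all have the same unstable eigenvalues.

**Proof.** Generically, all nodes are transparent, so condition (i) of Theorem 4.2 holds.

A non-empty set $U$ of nodes, with boundary arcs $\partial U$, meets

$$\tfrac12\Big(\sum_{h\in U}\deg h+|\partial U|\Big)$$

arcs. This number is at least $|U|$, and at least $|U|+1$ if $U\ne\mathcal N$. By Hall's marriage theorem, the nodes can be matched to distinct incident arcs. The same is true after excluding any one node and any one arc.

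For $\lambda\in\sigma(F)$, choose a left eigenvector $\eta_h$ in each node having that eigenvalue. Full row rank of $[\,\lambda I-F\;\;G\,]$, with or without these exclusions, is equivalent to full row rank of the corresponding matrix with entries $\eta_h^\top G_{(h,j)}$. A matching exhibits a maximal minor that is a non-zero polynomial in the input vectors.

There are finitely many such conditions. Generically, therefore, the system is controllable and the rank deficiency that defines a pinned agent occurs at no eigenvalue. Theorem 4.2 then applies to $(F+\alpha I,G)$ for every $\alpha>0$. ■

### 6.2 Dynamically coupled plants

We finally drop Assumption 1, and let $I_1,\dots,I_m$ be given measurement sets. A number $s$ is a *fixed mode* if $sI-F-GK$ is singular for every $K\in\mathcal S$.

Agent $j$ *recovers its input* if

$$x_{I_j}=0\ \text{ and }\ (Fx+Gu)_{I_j}=0\quad\Longrightarrow\quad u_j=0.$$

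This holds, for instance, if it measures a coordinate driven by no input other than $u_j$, with a non-zero coefficient, together with the states appearing in that coordinate's equation.

**Corollary 6.2** *Suppose that the sets $I_j$ cover the state, that $G^\top\in\mathcal S$, and that every agent recovers its input. If there is no fixed mode in $\mathbb C_+$, then for every connected communication graph some static law (2) stabilises (1).*

**Proof.** Input recovery at $x=0$ shows that $G$ has full column rank. The absence of fixed modes in $\mathbb C_+$ implies stabilisability.

Fix $s\in\mathbb C_+$ and choose $K\in\mathcal S$ with $sI-F-GK$ non-singular. For $x\in\mathcal X_s$, let $u$ solve $(sI-F)x=Gu$. The linear map $x\mapsto u-Kx$ is injective. If $x_{I_J}=0$, then $(Fx+Gu)_{I_J}=sx_{I_J}=0$, so $u_j=0$ and $(Kx)_j=0$ for all $j\in J$. Such vectors $x$ therefore form a space of dimension at most $m-|J|$. This is (3), and Proposition 4.1 applies. ■

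Here the messages cannot be dropped. Consider two double integrators $\ddot p_j=u_j$, where each agent measures its own velocity and the other agent's position. All the hypotheses of Corollary 6.2 hold. Yet the feedback $u_1=a\dot p_1+bp_2$, $u_2=c\dot p_2+dp_1$ gives the characteristic polynomial

$$s^2(s-a)(s-c)-bd,$$

which has no term of degree one and is never Hurwitz.

## 7 Conclusions and Future Work

For continuous-time networks of decoupled linear subsystems, stabilisability is sufficient for static linear stabilisation once each agent sends one scalar to its neighbours. The required measurement radius is therefore independent of the size, topology and spectrum of the network. The messages can be removed under the rank conditions of Theorem 4.2, or when no eigenvalue has positive real part. For global stabilisation under interval bounds, a static nonlinear network-decentralised law succeeds whenever any controller does.

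The question of Blanchini, Franco & Giordano (2015) is not settled in its entirety. We have not shown that a linear gain without messages exists for every stabilisable network with shared eigenvalues in the open right half-plane, and the counterexample in Section 6.2 does not have the network-decentralised structure. Bounds on the necessary gains remain to be found. A discrete-time counterpart of Theorem 4.1 would also need a new argument, since it could not use arbitrarily fast modes.
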